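# STABLE CONJUGATE DECOMPOSITION ON A POINTED CONE: AN EXACT CRITERION FOR REGULAR MATRICES AND ITS UNDECIDABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a pointed closed convex cone $K\subset\mathbb R^n$ and a symmetric matrix $A$ that is regular on $K$, meaning that the zero vector has only the trivial conjugate decomposition. We prove that every quadratic program over the product of $K$ with a polytope, whose Hessian in the cone variables is $A$, has a stationary point if and only if the set $\{x\in K \mid x^TAx<0\}$ is not contractible. The same condition characterizes the existence of conjugate decompositions under all borderings of $A$ by an identity matrix followed by symmetric regular deformations. The set is empty in the case treated by Han and Mangasarian. For nonsymmetric affine variational inequalities the corresponding exact condition is a nonzero degree, which is a strictly stronger requirement. As a consequence, no algorithm decides the quadratic property, either on the nonnegative orthants or for one fixed matrix of order 13 and variable rational polyhedral cones. On the orthants, the size of the smallest program without a stationary point has no computable bound.

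---

Fix a closed convex cone $K\ne\{0\}$ in $\mathbb R^n$ and a real symmetric matrix $A$ of order $n$. Following Han and Mangasarian [9], we call $a=x+y$ a *conjugate decomposition* of $a$ if

$$x\in K,\qquad y^TAx'\le 0\ \ \forall x'\in K,\qquad x^TAy=0 .$$

For $A=I$ this is Moreau's decomposition [14]. It is shown in [9] that every vector has such a decomposition when $A$ is positive definite on $K$. The component $x$ is found there by minimizing $(x-a)^TA(x-a)$ over $K$, but the definition only requires it to be a stationary point. Here a point $z\in C$ *solves* $\mathrm{VI}(\Phi,C)$ if $\Phi(z)^T(z'-z)\ge0$ for all $z'\in C$, and it is *stationary* for $F$ on $C$ if it solves $\mathrm{VI}(\nabla F,C)$. Decompositions can therefore exist when the objective is unbounded below, and one may ask how far positivity can be relaxed.

We call a matrix $A$ *regular* on $K$ if $0$ is the only solution of $\mathrm{VI}(Ax,K)$. This is the condition $R_0$ of complementarity theory [3]. For polyhedral $K$ it holds whenever the form is nondegenerate on the span of each nonzero face, and hence for almost all $A$. We put

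$$N(A,K):=\{x\in K\mid x^TAx<0\},$$

and regard the empty set as not contractible. A *quadratic extension* of $(A,K)$ is a program

$$\min\ \{\tfrac12x^TAx+x^T(Bw+c)+\varphi(w)\mid x\in K,\ w\in P\},$$

where $P$ is a nonempty polytope of any dimension and $\varphi$ is quadratic. Positivity of $A$ on $K$ gives a solution of every extension. Without positivity, the standard source of existence theorems with this stability is the Brouwer degree [3,5,8,11]. Existence for a single matrix on the orthant, with no stability required, is the $Q$-property. That is a finite covering problem, studied recently in [7].

Our purpose is to find the exact condition for stable existence, and to show that it cannot be tested by any algorithm. The sufficiency proof is a deformation argument of the kind used by Conley [2]. The converse is the substantial part. Its first step removes a critical point by means of the $h$-cobordism theorem, an idea found for unconstrained smooth functions in King [12] and Dancer [4]. The remaining steps turn the resulting function into a quadratic program without changing $A$ or $K$. Topological undecidability has been transferred to robust systems of equations by Franek and Krčál [6], and to noncomputable geometric bounds by Nabutovsky [17]. We know of no earlier result of this type for quadratic programs.

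**Theorem 1** *Let $A$ be symmetric and regular on $K$, and consider the following statements.*

*(a) $N(A,K)$ is not contractible.*

*(b) If $P$ is a nonempty compact convex set, $g$ is continuously differentiable, and $\max_{w\in P}\|\nabla_xg(x,w)\|=o(\|x\|)$ as $x\to\infty$ in $K$, then $\frac12x^TAx+g(x,w)$ has a stationary point on $K\times P$.*

*(c) Every quadratic extension of $(A,K)$ has a stationary point.*

*(d) If $m\ge0$ and $\hat A$ is joined to $\operatorname{diag}(A,I_m)$ by a path of symmetric matrices regular on $K\times\mathbb R^m_+$, then every vector has a conjugate decomposition with respect to $\hat A$ and $K\times\mathbb R^m_+$.*

*Statement (a) implies the other three. If $K$ is pointed, all four are equivalent, and when they fail, (c) fails with a polytope $P\subset\mathbb R^{2n+7}$.*

**Proof** (Preliminaries) We use four elementary facts.

(P1) Suppose that $z_j$ solves $\mathrm{VI}(\Phi_j,C_j)$ and $z_j\to z$. If the continuous maps $\Phi_j$ tend to $\Phi$ uniformly on compact sets, and the closed convex sets $C_j$ tend to $C$ in the sense of Kuratowski, then $z$ solves $\mathrm{VI}(\Phi,C)$. This follows by approximating each test point of $C$ from $C_j$.

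(P2) For any regular matrix $A$, symmetric or not, there is $\eta>0$ such that each $x\in K$ admits $x'\in K$ with

$$\|x'-x\|\le\|x\|,\qquad (Ax)^T(x'-x)\le-\eta\|x\|^2. \tag{1}$$

Indeed, a unit vector $x\in K$ has a point $x'\in K$ with $\|x'-x\|<1$ and $(Ax)^T(x'-x)<0$. The same $x'$ serves nearby vectors, so compactness and scaling give (1). It follows that

$$x\text{ solves }\mathrm{VI}(Ax+b,K)\quad\Longrightarrow\quad\|x\|\le\|b\|/\eta. \tag{2}$$

Both statements hold with $\eta/2$ for all matrices near $A$.

(P3) Let $C$ be closed and convex, let $F$ be $C^1$, and let $\alpha<\beta\le\infty$. Suppose there is $\kappa>0$ such that each $z\in C$ with $\alpha\le F(z)\le\beta$ admits $z'\in C$ with

$$\|z'-z\|<1+\|z\|,\qquad\nabla F(z)^T(z'-z)<-\kappa .$$

Then, within $C$, the set $\{F\le\alpha\}$ is a deformation retract of both $\{F\le\beta\}$ and $\{F<\beta\}$.

To see this, combine the points $z'$ by a partition of unity, using the identity map off the band $\{\alpha\le F\le\beta\}$. This gives a locally Lipschitz map $T:C\to C$ with $\|T(z)-z\|\le1+\|z\|$, such that $\nabla F(z)^T(T(z)-z)<-\kappa$ on the band. The flow of $\dot z=T(z)-z$ exists for all positive times and stays in $C$ by convexity. Stopping it at the level $\alpha$ gives the retraction. The hypothesis holds, in particular, if the band is compact and contains no stationary point.

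(P4) Let zero be a regular value of a $C^1$ function $h$ on a sphere. Choose $\varepsilon>0$ and a smooth vector field along which $h$ has positive derivative on $\{|h|\le\varepsilon\}$. Every $h'$ sufficiently $C^1$-close to $h$ has positive derivative there too. Hence zero is a regular value of $h'$, and the reversed flow retracts both $\{h'<0\}$ and $\{h'\le0\}$ onto the fixed set $\{h\le-\varepsilon\}$.

(The envelope) Fix $\rho>\max(1,\|A\|)$. For $v\in\mathbb R^n$ let $p(v)$ be the unique solution of the strongly monotone problem $\mathrm{VI}(Ax+\rho(x-v),K)$, and put

$$E(v):=\rho\,(v-p(v)).$$

This map is Lipschitz and positively homogeneous. Regularity of $A$ says exactly that $E$ vanishes only at $0$. Since $A$ is symmetric, $E$ is the gradient of

$$e(v):=\min_{x\in K}\ \{\tfrac12x^TAx+\tfrac\rho2\|x-v\|^2\},$$

which is positively homogeneous of degree two. By Euler's identity, zero is a regular value of $e$ on the unit sphere.

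Let $Z$ be the set of $(x,v)\in K\times\mathbb R^n$ at which the expression in braces is negative. Moving $v$ linearly to $x$ retracts $Z$ onto a copy of $N(A,K)$. The expression is convex in $x$, so moving $x$ linearly to $p(v)$ retracts $Z$ onto a copy of $\{e<0\}$. Thus the maps $x\mapsto(x,x)$ and $(x,v)\mapsto v$ are homotopy equivalences

$$N(A,K)\longrightarrow Z\longrightarrow\{e<0\}. \tag{3}$$

Suppose that symmetric matrices $A_j$ tend to $A$ and that closed convex cones $K_j$ tend to $K$. The corresponding maps $p_j$ are uniformly Lipschitz and tend to $p$ by (P1). Hence $e_j\to e$ in $C^1$ on the sphere. From (P4) and (3) we obtain two conclusions.

(E1) For large $j$, $A_j$ is regular on $K_j$, and $N(A_j,K_j)$ is homotopy equivalent to $N(A,K)$.

(E2) For small $\varepsilon>0$, the inclusion $N(A+\varepsilon I,K)\subset N(A-\varepsilon I,K)$ is a homotopy equivalence.

For (E2), note that the maps (3) commute with the inclusions, and that on the sphere the two negative sets of the envelopes retract onto the same subset.

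(Sufficiency) Suppose that $F=\frac12x^TAx+g$ is as in (b) and has no stationary point on $K\times P$. For large $\|x\|$, replacing $x$ by the point $x'$ of (1) gives directional derivative at most $-\eta\|x\|^2/2$. The remaining part of $K\times P$ is compact. Hence (P3) applies with $\beta=\infty$, and every set $\{F\le\alpha\}$ is a deformation retract of $K\times P$. In particular it is nonempty and contractible.

Integration along rays gives $g=o(\|x\|^2)$, uniformly in $w$. Take $\varepsilon$ so small that (E1) and (E2) apply to $A\pm\varepsilon I$. For sufficiently negative $\alpha$, the projection $(x,w)\mapsto x$ maps $\{F\le\alpha\}$ into $N(A-\varepsilon I,K)$. For fixed $w_0\in P$ and sufficiently large $r$, the map $x\mapsto(rx/\|x\|,w_0)$ sends $N(A+\varepsilon I,K)$ into $\{F\le\alpha\}$. The composite is homotopic to the inclusion in (E2). Thus a homotopy equivalence factors through a contractible space, and $N(A,K)$ is contractible. This proves that (a) implies (b), of which (c) is a special case.

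The matrix $\operatorname{diag}(A,I_m)$ is regular on $K\times\mathbb R^m_+$, and its negative set retracts onto $N(A,K)$ by shrinking the last $m$ coordinates. By (E1), the homotopy type is constant along the path in (d). Applying (b) to $\hat A$, with $P$ a point and $g$ linear, proves (d).

For the rest of the proof $K$ is pointed and $N(A,K)$ is contractible. We show that (c), and hence (b), fails, and then that (d) fails.

(Removal of the critical point) Write $\xi=(v,v')\in\mathbb R^n\times\mathbb R^6$ and $h(\xi):=e(v)+\frac12\|v'\|^2$. We claim that there is a smooth compactly supported function $g$ such that

$$h+g\ \text{ has no critical point in }\mathbb R^{n+6}. \tag{4}$$

Choose $\tilde e$ positively homogeneous of degree two, smooth off the origin, and $C^1$-close to $e$ on the unit sphere. We may assume that no convex combination of $e$ and $\tilde e$ has a nonzero critical point. For $0\le k\le6$ let

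$$W_k:=\{(v,v')\in S^{n+k-1}\subset\mathbb R^n\times\mathbb R^k\mid \tilde e(v)+\tfrac12\|v'\|^2\le0\}.$$

Since $v\ne0$ on $W_k$, this is a smooth compact manifold with boundary. Shrinking $v'$ and normalizing retracts it onto $W_0$, which is contractible by (P4) and (3). Lefschetz duality shows that $\partial W_5$ is nonempty and connected. According to the sign of the last coordinate, $\partial W_6$ is the union of two copies of $W_5$ meeting in $\partial W_5$. By van Kampen's theorem it is simply connected.

Smale's theorem states that a compact contractible smooth manifold of dimension at least six with simply connected boundary is diffeomorphic to a disc [13, §9, Proposition A]. It applies to $W_6$, whose dimension is $n+5$. Any two smoothly embedded closed discs of full dimension in a sphere are ambient isotopic [10, Chapter 8, §3]. Hence there is a smooth isotopy $\phi_t$ of $S:=S^{n+5}$ with $\phi_0$ the identity and

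$$\phi_1(\{\theta\in S\mid\theta_1\le0\})=W_6 .$$

Put $\tilde h:=\tilde e(v)+\frac12\|v'\|^2$. On $S$, deform $h$ linearly to $\tilde h$, then follow $\tilde h\circ\phi_t$, and finally deform $\tilde h\circ\phi_1$ linearly to $\theta_1$. Zero is a regular value throughout. In the last stage this holds because the two functions have the same sign everywhere, and both have positive derivative across the equator. After reversing and reparametrizing, we have a $C^1$ family $k_t$ with $k_0(\theta)=\theta_1$ and $k_1=h|_S$. By compactness there is $\delta>0$ such that $|k_t|\ge\delta$ at every critical point of every $k_t$.

Choose a smooth $\omega(r)>0$ on $(0,\infty)$ with $r\omega'\ge\omega$, equal to $r$ for $r\le1$ and to $r^2$ for large $r$. Choose a smooth $\tau(r)\in[0,1]$, equal to $0$ for $r\le1$ and to $1$ for large $r$, such that

$$|r\tau'(r)|\,\max|\partial_tk_t|<\delta .$$

This is possible because $\int_1^\infty dr/r$ diverges. Define $H(r\theta):=\omega(r)k_{\tau(r)}(\theta)$. On the unit ball $H$ is the first coordinate, and far away it equals $h$. At a critical point outside the unit ball, the angular equation gives $|k_\tau|\ge\delta$, while the radial equation gives

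$$|k_\tau|\le\frac{r\omega'}{\omega}|k_\tau|=|r\tau'\,\partial_tk_\tau|<\delta .$$

So $H$ has no critical point. A sufficiently close smooth, compactly supported $C^1$ approximation $g$ of $H-h$ satisfies (4).

(Confinement to bounded variables) Put $G:=\nabla g$. Choose $r_0$ and $\gamma$ so that $\|G\|\le\gamma$ everywhere and $G(\xi)=0$ for $\|\xi\|\ge r_0$. Since $K$ is pointed, there is a vector $\ell$ with $\ell^Tx\ge\|x\|$ on $K$. Choose $R>1+\|\ell\|(r_0+\gamma)$ and $M>\gamma$. Let

$$U:=\{u\in K\mid\ell^Tu\le R\},$$

and let $Q\subset\mathbb R^{n+6}$ be a closed ball about $0$ of radius greater than $\max(r_0,\rho R)$. On $K\times U\times Q$ consider

$$F(x,u,\xi):=\tfrac12\bar x^TA\bar x+M(\ell^Tx)(R-\ell^Tu)+\tfrac\rho2\|u-v\|^2+\tfrac12\|v'\|^2+g(\xi),$$

where $\bar x:=x+u$. Its Hessian in $x$ is $A$, and its gradient has the blocks

$$\begin{aligned}
\Phi_x&=A\bar x+M(R-\ell^Tu)\ell,\\
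\Phi_u&=A\bar x-M(\ell^Tx)\ell+\rho(u-v),\\
\Phi_\xi&=(\rho(v-u),v')+G(\xi).
\end{aligned}\tag{5}$$

Suppose that $(x,u,\xi)$ solves the variational inequality for (5). On $\partial Q$ we have $\xi^T\Phi_\xi\ge\|\xi\|^2-\rho R\|\xi\|>0$, which is incompatible with the test point $0$. Thus $\xi$ is interior and $\Phi_\xi=0$. The vector $b:=\rho(u-v)$ therefore satisfies $\|b\|\le\gamma$. If $\ell^Tu\ge R-1$, then $\|u\|>r_0+\gamma$, so $\|v\|>r_0$ and $b=0$. The condition on $x$ says that $\Phi_x$ is nonnegative on $K$ and that $x^T\Phi_x=0$.

Suppose first that $\ell^Tu<R$. Then $x$ is a feasible direction for $u$, so $x^T\Phi_u\ge0$. Subtracting $x^T\Phi_x=0$ gives

$$x^Tb\ge M(\ell^Tx)(\ell^Tx+R-\ell^Tu).$$

If $x\ne0$, this forces $b\ne0$. Then $R-\ell^Tu>1$, and so $\gamma\|x\|\ge M\|x\|$, which is false. Hence $x=0$. The constraint $\ell^Tu\le R$ is inactive, so the condition on $u$ says that $u=p(v)$. Now $\Phi_\xi=0$ reads $(E(v),v')+G(\xi)=0$, contrary to (4).

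Suppose next that $\ell^Tu=R$. Then $b=0$, the vector $A\bar x=\Phi_x$ is nonnegative on $K$, and $x^TA\bar x=0$. Test the condition on $u$ with $u'=Rx/\ell^Tx$ if $x\ne0$, and with $u'=0$ if $x=0$. In either case we obtain $u^TA\bar x\le0$, and therefore $\bar x^TA\bar x=0$. Thus $\bar x$ is a nonzero solution of $\mathrm{VI}(Ax,K)$, contrary to regularity. So $F$ has no stationary point.

(The quadratic program) Choose $\lambda$ so that $g+\lambda\|\xi\|^2$ is convex, and choose $T$ greater than its maximum on $Q$. Let

$$\hat Q:=\{(\xi,t)\mid\xi\in Q,\ g(\xi)+\lambda\|\xi\|^2\le t\le T\}.$$

Replacing $g(\xi)$ in $F$ by $t-\lambda\|\xi\|^2$ gives a quadratic function $\hat F$. At a stationary point of $\hat F$ on $K\times U\times\hat Q$, the variable $t$ must be at its lower bound. Testing along the graph of that bound would then give a stationary point of $F$. Hence $\hat F$ has none.

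Approximate the compact convex set $U\times\hat Q\subset\mathbb R^{2n+7}$ by polytopes $P_j$ in the Hausdorff metric. By (2), the stationary points of $\hat F$ on the sets $K\times P_j$ are uniformly bounded. By (P1), there are none for large $j$. This disproves (c).

(The conic form) Let the polytope just obtained have $m$ vertices, and represent it as a linear image of the simplex $\Sigma_m:=\{w\ge0\mid\mathbf 1^Tw=1\}$. Stationary points correspond under a surjective linear map of feasible sets. Using $\mathbf 1^Tw=1$ to absorb the lower order terms, we obtain a quadratic form

$$\tfrac12x^TAx+x^TBw+\tfrac12w^TDw \tag{6}$$

with $D$ symmetric and with no stationary point on $K\times\Sigma_m$. Choose $L>\|B\|^2/\eta+\|D\|$, and put

$$A_t:=\begin{pmatrix}A&tB\\ tB^T&D+L\mathbf 1\mathbf 1^T\end{pmatrix},\qquad0\le t\le1 .$$

If $(x,w)$ solves the homogeneous problem for $A_t$ on $K\times\mathbb R^m_+$, then (2) gives $\|x\|\le\|B\|\|w\|/\eta$. Complementarity in $w$ gives

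$$0\ge(L-\|B\|^2/\eta-\|D\|)(\mathbf 1^Tw)^2 .$$

Thus $w=0$ and $x=0$, so each $A_t$ is regular. The lower block of $A_0$ is strictly copositive, so the segment from $A_0$ to $\operatorname{diag}(A,I_m)$ is regular as well.

Put $z=(x,w)$ and $c=(0,L\mathbf 1)$. Suppose that $\frac12z^TA_1z-c^Tz$ has a stationary point on $K\times\mathbb R^m_+$. If $w=0$, then $x=0$ and the gradient in $w$ is $-L\mathbf 1$, which is impossible. Hence $s:=\mathbf 1^Tw>0$. On $K\times s\Sigma_m$ the objective differs from (6) by a constant. By homogeneity, $z/s$ is stationary for (6) on $K\times\Sigma_m$, a contradiction.

By (P1) and (P2), regularity and the absence of stationary points persist when $A_1$ is replaced by $\hat A:=A_1+\varepsilon I$ for all small $\varepsilon>0$. Choose such an $\varepsilon$ with $\hat A$ nonsingular. Then $\hat A^{-1}c$ has no conjugate decomposition, and (d) fails. $\square$

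A matrix that is positive definite on $K$ is regular and has an empty negative set. The existence theorem of [9] is thus contained in Theorem 1. For linearly constrained programs we obtain the best possible existence theorem that uses only the recession cone and a regular form on it.

**Corollary 2** *A quadratic program on a nonempty polyhedron with recession cone $K\ne\{0\}$ has a Karush–Kuhn–Tucker point if its Hessian $A$ is regular on $K$ and $N(A,K)$ is not contractible. Conversely, let $K\subset\mathbb R^n$ be pointed and polyhedral, let $A$ be symmetric and regular on $K$, and let $N(A,K)$ be contractible. Then some feasible quadratic program in $3n+7$ variables, with recession cone $K\times\{0\}$ and leading Hessian block $A$, has no Karush–Kuhn–Tucker point.*

**Proof** Write the polyhedron as $K+P$, with $P$ a polytope, and apply Theorem 1(c) to the objective composed with $(x,w)\mapsto x+w$. The converse is the last assertion of Theorem 1. $\square$

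To compare Theorem 1 with degree theory, we now drop symmetry. For a matrix $A$ regular on $K$, let $\deg(A,K)$ be the Brouwer degree at $0$ of $x-\Pi_K(x-Ax)$, where $\Pi_K$ is the Euclidean projection. An *affine extension* is a variational inequality on $K\times P$, with $P$ a nonempty polytope, for a map of the form

$$(Ax+Bw+c,\ B'x+Dw+c').$$

The sufficiency in the next theorem is classical [5].

**Theorem 3** *Let $A$ be any real matrix that is regular on the pointed cone $K$. Every affine extension has a solution if and only if $\deg(A,K)\ne0$. If $A$ is symmetric, then*

$$\deg(A,K)=1-\chi(N(A,K)),$$

*where $\chi$ is the Euler characteristic.*

**Proof** (Sufficiency) Deform the map linearly to $(Ax,w-w_0)$, with $w_0\in P$. The solutions remain bounded by (2). At the end of the deformation the associated projection equation has degree $\deg(A,K)$, so the original problem has a solution if this is nonzero.

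(Necessity) Define $p$ and $E$ as before. The degree is unchanged when $A$ is replaced by $A/\rho$. We have $p(v)=\Pi_K(v-Ap(v)/\rho)$. Hence a zero of

$$v-\Pi_K\big(v-A((1-t)v+tp(v))/\rho\big),\qquad0\le t\le1,$$

satisfies $\|v-p(v)\|\le(\|A\|/\rho)\|v-p(v)\|$, and so $v=0$. It follows that $E$ has degree $\deg(A,K)$.

By Hopf's theorem, a map of degree zero from the unit sphere to $\mathbb R^n\setminus\{0\}$ extends to the ball without zeros. Thus if $\deg(A,K)=0$, there is, after smoothing, a smooth compactly supported $G$ such that $E+G$ has no zero. Form the system (5) with $\xi=v$ and without $v'$. The proof that it has no solution used neither symmetry nor the existence of a potential.

Put $\psi_0:=\|v\|^2$ and $\psi_i:=G_i+\lambda\|v\|^2$ for $1\le i\le n$, with $\lambda$ so large that all these functions are convex. Introduce variables $t_0,\dots,t_n$ constrained by $\psi_i(v)\le t_i\le T$, with $T$ large. Replace $G_i$ by $t_i-\lambda t_0$, and give each $t_i$ the constant component $\delta>0$. The resulting map is affine. At a solution, $t_i=\psi_i(v)$ for every $i$, and $(x,u,v)$ solves (5) with $\delta\sum_i\nabla\psi_i$ added to its last block. By (2) and (P1), there is no solution for small $\delta$. The bounded factor can then be replaced by a polytope as before.

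(The symmetric case) Let $\tilde e$ and $W_0$ be constructed as above, now without assuming contractibility. The degree equals that of $\nabla\tilde e$. Morse's index formula [15] says that this is $1$ minus the index of the tangential field over the part of the sphere where $\nabla\tilde e$ points inward. That part is the interior of $W_0$, and the tangential field points out of $W_0$ along its boundary. By the Poincaré–Hopf theorem its index is $\chi(W_0)=\chi(N(A,K))$. $\square$

Thus the degree retains only the Euler characteristic of the negative set, whereas quadratic programs respond to whether that set is contractible. We next show that the negative set can have any finite homotopy type.

For a graph $\Gamma$ on $n$ vertices, let $A_\Gamma$ have entry $-1$ on the diagonal and on the edges, and entry $2n-1$ elsewhere. This is a rescaled and shifted Motzkin–Straus matrix [16]. We shall use Novikov's theorem [19], in the form recorded in [18, Appendix]: no algorithm decides whether a finite simplicial complex of dimension at most five is contractible.

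**Theorem 4** *No algorithm decides whether statements (a)–(d) of Theorem 1 hold in either of the following classes of regular pairs:*

*(i) $K=\mathbb R^n_+$ and $A=A_\Gamma$, the input being the graph $\Gamma$;*

*(ii) $A=\operatorname{diag}(1,-1,\dots,-1)$ of order 13, the input being finitely many rational generators of a pointed cone $K$ on which $A$ is regular.*

*Every $A_\Gamma$ is regular on $\mathbb R^n_+$, and $N(A_\Gamma,\mathbb R^n_+)$ is homotopy equivalent to the clique complex of $\Gamma$.*

**Proof** (Sublevel sets) Let $\psi\ge0$ be a $C^1$ function on a polytope $C$ whose zero set is a subpolyhedron $X$. Suppose that $\psi$ has no stationary value in $(0,\beta_0)$. We claim that

$$\{\psi<\beta\}\ \text{ is homotopy equivalent to }X\qquad(0<\beta<\beta_0). \tag{7}$$

Choose a neighborhood $O\subset\{\psi<\beta\}$ of $X$ in $C$ that deformation retracts onto $X$, and then choose $\beta'\in(0,\beta)$ with $\{\psi<\beta'\}\subset O$. In the chain

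$$X\subset\{\psi<\beta'\}\subset O\subset\{\psi<\beta\},$$

the composite of the first two inclusions is a homotopy equivalence. So is the composite of the last two, by (P3). Hence all three inclusions are homotopy equivalences.

We also note that if $K$ has a compact convex base $\Delta$, then $A$ is regular on $K$ exactly when $x^TAx$ has no stationary point on $\Delta$ with value zero. Both conditions exclude a point $x\in\Delta$ with $x^TAx=0$ and $Ax$ nonnegative on $\Delta$.

(The orthant) Let $J$ be the adjacency matrix of the complement of $\Gamma$, and put $\psi(x):=x^TJx$. On $\Sigma_n$ we have $x^TA_\Gamma x=2n\psi(x)-1$, and the zero set of $\psi$ is the clique complex.

At a stationary point with value $\beta>0$, we have $(Jx)_i=\beta$ for each $i$ in the support of $x$. Choose $i$ with $x_i\ge1/n$. Since $(Jx)_i>0$, some $j$ in the support has $J_{ij}=1$. Then

$$\beta=(Jx)_j\ge x_i\ge1/n .$$

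Thus $A_\Gamma$ is regular, and (7) with $\beta=1/(2n)$ identifies its negative set. The barycentric subdivision of any finite complex is the clique complex of its edge graph. Novikov's theorem and Theorem 1 now prove (i).

(Fixed dimension) After a rational change of coordinates, the form in (ii) is $x_0t-\|v\|^2$, with $v\in\mathbb R^{11}$. Let $X$ be a nonempty finite complex of dimension at most five, embedded linearly in the interior of a cube $C\subset\mathbb R^{11}$. Describe each simplex $\sigma$ by affine inequalities $l_{\sigma j}\le0$, and put

$$\psi(v):=\prod_\sigma\sum_j\max(l_{\sigma j}(v),0)^3 .$$

This is a $C^2$ semialgebraic function with zero set $X$. By the semialgebraic Sard theorem, applied on each face of $C$, it has finitely many stationary values. Choose $\beta>0$ below all the positive ones. For small $\varepsilon>0$ the function $\|v\|^2+\varepsilon(\psi(v)-\beta)$ is convex on $C$. For large $T$ let

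$$\Delta:=\{(x_0,v,t)\mid x_0=1,\ v\in C,\ \|v\|^2+\varepsilon(\psi(v)-\beta)\le t\le T\}.$$

At a stationary point of $t-\|v\|^2$ on $\Delta$, the variable $t$ is at its lower bound and $v$ is stationary for $\psi$ on $C$. The value $\varepsilon(\psi(v)-\beta)$ is therefore nonzero, so the form is regular on the cone over $\Delta$. Lowering $t$ retracts its negative set in $\Delta$ onto a copy of $\{\psi<\beta\}$, which is homotopy equivalent to $X$ by (7). By (E1), both conclusions persist when $\Delta$ is replaced by a sufficiently close rational polytope in the hyperplane $x_0=1$.

Such a polytope can be found from $X$ by a terminating search. Enumerate the rational polytopes $\Delta'$ in this hyperplane. Regularity is decidable by Tarski's theorem. For a regular $\Delta'$, (P3) shows that the compact semialgebraic set

$$\Delta'\cap\{t-\|v\|^2\le0\}$$

is homotopy equivalent to the negative set, and it can be triangulated algorithmically [1]. By simplicial approximation, a homotopy equivalence of two finite complexes has a finite certificate, consisting of simplicial maps and homotopies on subdivisions. Run the searches for such certificates in parallel over all $\Delta'$. One succeeds by the preceding paragraph. Novikov's theorem and Theorem 1 now prove (ii). $\square$

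The first class also shows that Theorem 1 gives stationary points which the degree and homology of the negative set do not detect.

**Corollary 5** *There is a symmetric matrix of order five, regular on the orthant and of degree zero, all of whose quadratic extensions have stationary points although some affine extension has no solution. There is also a matrix with these properties, of larger order, whose negative set has the integral homology of a point.*

**Proof** For the first assertion let $\Gamma$ be a four-cycle together with an isolated vertex. Its clique complex is disconnected and has Euler characteristic one. For the second, take the barycentric subdivision of a triangulated Poincaré homology sphere with one open three-simplex removed. This complex is acyclic and is not simply connected. Apply Theorems 1, 3 and 4. $\square$

When (c) fails for $(A_\Gamma,\mathbb R^n_+)$, let $m(\Gamma)$ be the least number of vertices of a polytope $P$ for which some quadratic extension has no stationary point. Theorem 1 shows that a counterexample of small dimension is always available. The number of vertices behaves very differently.

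**Corollary 6** *No computable function of $n$ bounds $m(\Gamma)$ over the graphs on $n$ vertices for which (c) fails. Moreover, every sufficient condition for (c) that can be confirmed by an algorithm whenever it holds misses infinitely many of the matrices $A_\Gamma$ that satisfy (c).*

**Proof** A counterexample on a polytope with $m$ vertices can be put in the form (6). For given $\Gamma$ and $m$, the existence of real $B,D$ such that (6) has no stationary point on $\mathbb R^n_+\times\Sigma_m$ is a first order sentence over the reals, and is therefore decidable. A computable bound on $m(\Gamma)$ would thus decide (c), contrary to Theorem 4.

Searching over $m$ also confirms every failure of (c) in finite time. Suppose that a sufficient condition of the stated kind missed only finitely many of the remaining matrices. After listing those exceptions, we could run the two searches together and again decide (c). $\square$

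The undecidability concerns stable existence. Whether one given rational quadratic program has a stationary point is decidable, as is the $Q$-property of one rational matrix. We have not determined the exact condition for matrices that are not regular, and the converse in Theorem 1 has been proved only for pointed cones. The order 13 in Theorem 4 comes from a general position embedding and is not claimed to be least.
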